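# The Optimal Time Exponent of Tabular Multi-Objective Reinforcement Learning at a Fixed Discount, under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective agent is trained once and must then act well, and quickly, under any linear preference. We determine how long this training takes in tabular problems with known rewards and a simulator, when the discount and the number $m$ of objectives are fixed. For $n$ state-action pairs and accuracy $\varepsilon$, we give an algorithm with training time $\tilde O(n\,\varepsilon^{-\max\{2,\,(m-1)/2+\alpha\}})$, for any fixed $\alpha>0$, and logarithmic time per decision. Five objectives therefore have the same time exponent as one. When $1/\varepsilon$ is polynomial in $n$, we show that the exponent $\max\{2,(m-1)/2\}$ is optimal among all agents whose decisions take polynomially less than linear time, whatever their architecture. Optimality is unconditional for $m\le5$ and assumes the randomized Strong Exponential Time Hypothesis (SETH) for $m\ge6$. It holds even if the agent need only be accurate on average over uniformly random preferences.

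## 1 Introduction

Multi-objective reinforcement learning (MORL) studies control problems with several criteria whose weights are chosen by the user. A delivery vehicle, for instance, must balance travel time, energy and wear, and each operator weighs these differently. The vehicle can be trained at length before it is sold. Once on the road, it should respond to new weights without solving its planning problem again.

One strategy is to compute a separate policy for each of many preferences [2]. Another is to train one model that takes the preference as an input [1, 4]. Yang, Sun and Narasimhan [1] designed envelope Q-learning for the second strategy, arguing that work done for one preference should benefit the others. For *data*, this argument has been confirmed: Wang [6] showed that the number of simulator calls grows only logarithmically with the number of objectives. His agent, however, plans anew for every preference. This leaves open how much *computation* can be shared.

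We answer that question for tabular problems with a simulator, a fixed discount and a fixed number $m$ of objectives. With $n$ state-action pairs and accuracy $\varepsilon$, training time

$$n\cdot\varepsilon^{-\max\{2,\ (m-1)/2\}} \tag{1}$$

suffices, up to logarithms and an arbitrarily small loss in the exponent. Each decision then takes logarithmic time. Here $\varepsilon^{-2}$ is the cost of estimating one expectation, and $\varepsilon^{-(m-1)/2}$ is the cost of describing one convex frontier. A direct implementation of the Bellman backup pays their product, whereas ours pays their maximum. Two observations make this possible: (1) on a region of preferences where the expected value is nearly linear, convexity forces the values of the successor states to be nearly linear on average, and (2) the linear parts can be summed exactly, so the sample can be thinned as the region shrinks.

We also prove that (1) is optimal when $1/\varepsilon$ is polynomial in $n$ and decisions take time $n^{1-\Omega(1)}$. For $m\le5$ this follows from a known sampling bound. For $m\ge6$ we derive it from randomized SETH. Under that hypothesis, any such agent, including a neural network, needs essentially as much training time in the worst case as one pass over the problem for each of $\varepsilon^{-(m-1)/2}$ preferences. This remains true for deterministic dynamics. With stochastic dynamics it remains true when error is averaged over preferences.

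## 2 Background

A multi-objective Markov decision process (MOMDP) has a finite state set $\mathcal S$, action sets $\mathcal A(s)$, transitions $\mathcal P$, and known rewards $\boldsymbol r(s,a)\in[0,1]^m$ with $m\ge2$. We write $n=\sum_s|\mathcal A(s)|$, $d=m-1$ and $H=1/(1-\gamma)$, where $\gamma\in(0,1)$ is the discount. A simulator returns a sample of $\mathcal P(\cdot\mid s,a)$ in unit time.

A preference is a point $\boldsymbol\omega$ of the probability simplex $\Omega$. We write $V^\pi(s,\boldsymbol\omega)$, $V^*(s,\boldsymbol\omega)$ and $Q^*(s,a,\boldsymbol\omega)$ for the usual values under the scalar reward $\boldsymbol\omega^\top\boldsymbol r$. The optimal values are upper envelopes of linear functions of $\boldsymbol\omega$, so they are convex. As in [1], an agent works in two phases.

**Learning phase.** The agent spends time $T_{\rm learn}$ building a model of any kind.

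**Adaptation phase.** The agent receives $\boldsymbol\omega$ and acts from a start state $s_0$, spending time at most $T_{\rm act}$ on each decision. Its *loss* at $\boldsymbol\omega$ is $V^*(s_0,\boldsymbol\omega)$ minus its expected discounted utility, with the expectation taken over both phases. Its *worst-case error* is the largest loss over $\Omega$. Its *average error* is the mean loss for uniform $\boldsymbol\omega$, which is an absolute version of the adaptation error of [1].

Time is measured on a randomized RAM with logarithmic word size. Each input number occupies $O(1)$ words. Preferences are given to at least $\log_2(1/\varepsilon)$ binary places, and "uniform" refers to this grid. The notation $\tilde O$ hides factors polylogarithmic in $n$, $H$, $1/\varepsilon$ and the inverse failure probability.

### 2.1 Related Work

**Multi-Objective RL.** Convex hull value iteration [3] propagates exact frontiers, while conditioned networks [1, 4] approximate them without running-time guarantees. Zhou, Chen and Gu [5] bound the samples and iterations of envelope value iteration, where each iteration ranges over all preferences. Wang [6] determines the sample complexity up to logarithms and explicitly leaves computation aside. For one objective, time $\tilde O(nH^3/\varepsilon^2)$ is attainable [7].

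**Convex Approximation.** The exponent $(m-1)/2$ for approximating one convex body is due to Dudley [8]. Arya, da Fonseca and Mount [9] nearly attain it for the time needed to form the Minkowski sum of two bodies, using hierarchies of Macbeath regions. Our covering lemma is a version of this geometry for functions. We combine it with Heinrich's multilevel method [10], developed for integrands that depend smoothly on a parameter, and with sensitivity sampling [11].

**Hardness of Parametric Planning.** Carstensen [12] and Mulmuley and Shah [13] constructed graphs with many parametric shortest paths. Our register gadget descends from their recursion. In the detailed version of [14], $B^k$ paths use weights of size $B^{O(k^2)}$, whereas a tight exponent requires relative precision of order $B^{-2k}$. Preprocessing for parametric paths is studied in [15], and the SETH bounds of [16] concern paths with budget constraints. We also use the variable-splitting reduction of Williams [17], the sum-check protocol [18] viewed as a game against nature [19], and low-degree extensions in the manner of [20, 21].

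Three things are new here: (1) a backup for nonsmooth convex values whose sampling and geometric costs add, (2) a matching lower bound that does not depend on the agent's architecture, and (3) its extension to average error.

## 3 Multi-objective RL with Multilevel Value Updates

This section describes the algorithm. Proofs are in the supplementary material. Fix $m$ and $\alpha\in(0,1/2]$, on which constants may depend, and put

$$\nu=\max\{2,\ d/2+\alpha\}.$$

**Cells.** We parametrize preferences by $\boldsymbol\omega(x)=(x_1,\dots,x_d,1-\sum_ix_i)$ for $x\in\mathbb R^d$. A *cell* is a parallelepiped $Z=\phi([-1,1]^d)$, given by an invertible affine map $\phi$. Its center is $\phi(0)$ and its double is $Z^+=\phi([-2,2]^d)$. The *gap* of a function $f$ on $Z$ is

$$J_Zf=2^{-d}\sum_{v\in\{-2,2\}^d}f(\phi(v))-f(\phi(0)).$$

For convex $f$, the gap is nonnegative and measures the distance from an affine function. It is also linear in $f$, so a small gap for an expectation means a small expected gap.

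**Averaging operator.** The procedure AVERAGE builds a tree of cells along which the gap decreases geometrically. About $\Delta^{-d/2}$ cells are needed at gap $\Delta$, and each of them needs about $\Delta^2/\varepsilon^2$ samples. The product is largest at the root if $d<4$ and at the leaves if $d>4$.

**Theorem 1 (Multilevel Averaging of Convex Functions).** *Let $Z_0$ be a cell, $0<\eta\le\xi\le1/8$, $\delta\in(0,1)$ and $\Lambda=\log(1/(\eta\delta))$. Let $f_i:\mathbb R^d\to\mathbb R$ be finitely many convex functions. Suppose that $|f_i|\le1$ and $|\hat f_i-f_i|\le e\le\xi$ on $Z_0^+$. Let $F=\sum_ip_if_i$ for a distribution $p$. AVERAGE uses*

$$O\big(\Lambda^4(\xi/\eta)^{d+2}\,\xi^{-\nu}\big)$$

*samples from $p$ and evaluations of the $\hat f_i$, with $O(\Lambda)$ further operations for each. It returns a tree of cells, of bounded degree and depth $O(\log(1/\xi))$, which evaluates a function $\hat F$ on $Z_0$ in time proportional to its depth. With probability at least $1-\delta$, we have $|\hat F-F|\le e+\eta$ on $Z_0$, and every leaf $Z$ has $J_ZF=O(\xi)$.*

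The approximations $\hat f_i$ need not be convex, and their error $e$ is not amplified. This lets us iterate the procedure.

**Learning Algorithm.** Scale the rewards to

$$\bar r(s,a,x)=\frac{\boldsymbol\omega(x)^\top\boldsymbol r(s,a)}{(2d+1)H},$$

so that all values lie in $[-1,1]$ for $x\in[-2,2]^d$. For a number $T$ of iterations and $0\le j\le2T$, let $X_j=[-2+\frac j{2T},\,2-\frac j{2T}]^d$. Tile $X_j$ by $(4T-j)^d$ cubes of side $1/T$. For $j\ge1$, the double of each tile lies in $X_{j-1}$.

> **Algorithm 1: Multilevel Value Iteration**
>
> Set $\xi=c\varepsilon/H^2$ for a small constant $c$, $T=\lceil H\ln(1/\xi)\rceil$, $\eta=\xi/(2T)$ and $\hat V_0=0$.
>
> For $t=1,\dots,T$:
>
> 1. For each $(s,a)$ and each tile of $X_{2t-1}$, apply AVERAGE to the functions $\hat V_{t-1}(s',\cdot)$ with $s'\sim\mathcal P(\cdot\mid s,a)$. Set $\hat Q_t(s,a,\cdot)=\bar r(s,a,\cdot)+\gamma\hat F$.
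> 2. For each $s$ and each tile of $X_{2t}$, apply AVERAGE to the single function $\max_a\hat Q_t(s,a,\cdot)$. Call the result $\hat V_t(s,\cdot)$.
>
> Label each leaf in the trees of $\hat V_T(s,\cdot)$ with an action that maximizes $\hat Q_T(s,a,\cdot)$ at the center of the leaf.

**Policy adaptation.** Given $s$ and $\boldsymbol\omega$, the agent descends to a leaf containing $\boldsymbol\omega$ and plays its label. This defines a stationary policy $\pi_{\boldsymbol\omega}$. As in the envelope update of [1], a solution found under one preference is reused under others. The gap certifies how far it can be reused.

**Theorem 2 (Learning All Preferences).** *Fix $m\ge2$ and $\alpha\in(0,1/2]$. For all $\gamma,\varepsilon,\delta\in(0,1)$, Algorithm 1 has*

$$T_{\rm learn}=\tilde O\big(nH^{3m+3}\varepsilon^{-\nu}\big),\qquad T_{\rm act}=O\big(\log(2H/\varepsilon)\big).$$

*With probability at least $1-\delta$, we have $V^{\pi_{\boldsymbol\omega}}(s,\boldsymbol\omega)\ge V^*(s,\boldsymbol\omega)-\varepsilon$ simultaneously for all $s\in\mathcal S$ and $\boldsymbol\omega\in\Omega$.*

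## 4 Lower Bounds

**Hypothesis.** Randomized SETH [22] asserts that for every $c>0$ there is a $w$ such that $w$-SAT on $v$ variables has no bounded-error algorithm running in time $O(2^{(1-c)v})$.

**Domains.** We construct MOMDPs in which the digits of the preference assign some of the variables of a formula. In the first family, a good agent must find values for the remaining variables. In the second, it must announce the value of a polynomial and defend its answer against random challenges. Values of the polynomial form an error-correcting code, so the agent remains useful even if it fails on some preferences.

**Main Results.** In both theorems, fix $m\ge2$, a rational $\gamma\in(0,1)$ and constants $\alpha,\beta>0$, and let $\varepsilon=n^{-\beta}$. Call an agent *fast* if

$$T_{\rm learn}=O\big(n^{1-\alpha}\varepsilon^{-(m-1)/2}\big)\qquad\text{and}\qquad T_{\rm act}=O(n^{1-\alpha}).$$

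The agent may be randomized and history-dependent, and it may read the transition table.

**Theorem 3 (Deterministic Domains).** *Under randomized SETH, no fast agent has worst-case error at most $\varepsilon$ on all deterministic MOMDPs.*

**Theorem 4 (Random Preferences).** *Under randomized SETH, no fast agent has average error at most $\varepsilon$ on all MOMDPs.*

Some limit on $T_{\rm act}$ is necessary. With time $\tilde O(n)$ per decision, value iteration solves a deterministic problem without any training.

**Corollary 5 (Optimal Exponent).** *Fix $m\ge2$, a rational $\gamma\in(0,1)$ and $\beta>0$, and let $\varepsilon=n^{-\beta}$. Consider agents with simulator access, error at most $\varepsilon$, and $T_{\rm act}=n^{1-\Omega(1)}$. For both worst-case and average error, the infimum of the $c$ for which $T_{\rm learn}=O(n\varepsilon^{-c})$ is achievable equals $\max\{2,(m-1)/2\}$. This is unconditional for $m\le5$ and assumes randomized SETH for $m\ge6$.*

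**Scalability.** Table 1 compares this exponent with direct uses of earlier tools. The largest benchmarks in [1] have five and six objectives, one on each side of the threshold.

| Method | General $m$ | $m=2$ | $m=5$ | $m=6$ |
|---|---|---|---|---|
| Preference grid, solved pointwise by [7] | $m+1$ | 3 | 6 | 7 |
| Sampled backups, summed pairwise by [9] | $(m+3)/2$ | 2.5 | 4 | 4.5 |
| Algorithm 1 | $\max\{2,(m-1)/2\}$ | **2** | **2** | **2.5** |

*Table 1: Exponent of $1/\varepsilon$ in the training time per state-action pair, at fixed discount and up to arbitrarily small additive constants.*

## 5 Conclusion

For tabular problems with a simulator and a fixed discount, up to five objectives can be learned with the time exponent of one. Under SETH, each further objective costs a factor $\varepsilon^{-1/2}$ for any agent with polynomially sublinear decisions. These results concern exponents. We do not claim that the power of $H$ is optimal, and the constants grow rapidly with $m$. The lower bounds constrain training time, and they leave open how small a fast model can be when training is unlimited.

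## References

[1] R. Yang, X. Sun, K. Narasimhan. A generalized algorithm for multi-objective reinforcement learning and policy adaptation. *NeurIPS*, 2019.

[2] D. Roijers, P. Vamplew, S. Whiteson, R. Dazeley. A survey of multi-objective sequential decision-making. *JAIR*, 2013.

[3] L. Barrett, S. Narayanan. Learning all optimal policies with multiple criteria. *ICML*, 2008.

[4] A. Abels, D. Roijers, T. Lenaerts, A. Nowé, D. Steckelmacher. Dynamic weights in multi-objective deep reinforcement learning. *ICML*, 2019.

[5] D. Zhou, J. Chen, Q. Gu. Provable multi-objective reinforcement learning with generative models. arXiv:2011.10134, 2020.

[6] Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

[7] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

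[8] R. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[9] S. Arya, G. da Fonseca, D. Mount. Approximate convex intersection detection with applications to width and Minkowski sums. *ESA*, 2018.

[10] S. Heinrich. Multilevel Monte Carlo methods. *Large-Scale Scientific Computing*, 2001.

[11] M. Langberg, L. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.

[12] P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.

[13] K. Mulmuley, P. Shah. A lower bound for the shortest path problem. *JCSS*, 2001.

[14] K. Gajjar, J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019.

[15] S. Chakraborty, E. Fischer, O. Lachish, R. Yuster. Two-phase algorithms for the parametric shortest path problem. *STACS*, 2010.

[16] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for subset sum and bicriteria path. *SODA*, 2019.

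[17] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 2005.

[18] C. Lund, L. Fortnow, H. Karloff, N. Nisan. Algebraic methods for interactive proof systems. *JACM*, 1992.

[19] C. Papadimitriou. Games against nature. *JCSS*, 1985.

[20] R. Williams. Strong ETH breaks with Merlin and Arthur: short non-interactive proofs of batch evaluation. *CCC*, 2016.

[21] M. Ball, A. Rosen, M. Sabin, P. Vasudevan. Average-case fine-grained hardness. *STOC*, 2017.

[22] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *JCSS*, 2001.

[23] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[24] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of unique k-SAT: an isolation lemma for k-CNFs. *JCSS*, 2008.

[25] S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.

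---

# Supplementary Material

## A Analysis of Multilevel Value Updates

### A.1 Gaps and Affine Approximation

Let $L_Zf$ be the affine function that agrees with $f$ at $\phi(0),\phi(e_1),\dots,\phi(e_d)$. Directly from the definitions, if $|f|\le M$ at the points involved, then $|J_Zf|\le2M$, and $|L_Zf|\le(1+4d)M$ on $Z^+$. Put $\kappa=2^d(2+4d)$. A *tangent* of a convex function is an affine minorant that touches it at a given point.

**Lemma 1.** *Let $f$ be convex and let $Z$ be a cell with center $c$.*

*(a) If $\ell\le f$ is affine, then $f-\ell\le2^d\big(J_Zf+(f-\ell)(c)\big)$ on $Z^+$.*

*(b) Let $\xi\ge0$, suppose $|\hat f-f|\le\xi$ on $Z^+$, and put $\sigma=J_Z\hat f+3\xi$. Then $\sigma\ge\xi$, and $|\hat f-L_Z\hat f|\le\kappa\sigma$ on $Z^+$.*

*Proof.* (a) The function $f-\ell$ is convex and nonnegative. Its maximum on $Z^+$ is therefore at most the sum of its values at the vertices, and that sum equals the stated bound.

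(b) We have $\sigma\ge J_Zf+\xi\ge\xi$. Let $\ell$ be a tangent of $f$ at $c$. By (a), $|\hat f-\ell|\le2^dJ_Zf+\xi\le2^d\sigma$ on $Z^+$. Now use $\hat f-L_Z\hat f=(\hat f-\ell)-L_Z(\hat f-\ell)$. ∎

### A.2 Subdividing a Cell

Let $U=[-1,1]^d$. A *pattern* is a finite family of cells $Y$, given by rational maps, that cover $U$ and satisfy $Y^+\subseteq U^+$.

**Lemma 2.** *There is a constant $C_d$ with the following property. For every $\lambda\in(0,1)$ there is a finite list of patterns, each with at most $C_d\lambda^{-d/2}$ cells, such that for every convex $f:\mathbb R^d\to\mathbb R$, some pattern in the list has $J_Yf\le\frac\lambda2J_Uf$ for all its cells $Y$.*

*Proof.* Constants in this proof depend only on $d$. If $J_Uf=0$, then $f$ is affine on $U^+$ by Lemma 1(a), and any pattern works. Otherwise subtract a tangent at $0$ and rescale, so that $J_Uf=1$ and $0\le f\le2^d$ on $U^+$.

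Subgradients of $f$ on $U'=[-\frac32,\frac32]^d$ then have norm at most $2^{d+1}$. Replace $f$ by the supremum of its tangents at points of $U'$. This leaves it unchanged on $U'$ and makes it globally Lipschitz. Put $g(x)=f(x)+|x|^2$, $t=\lambda/8$, and

$$M(x)=\{v:\ g(x+v)+g(x-v)-2g(x)\le t\}.$$

This is a symmetric convex body contained in the ball of radius $\sqrt{t/2}\le1/4$.

*Step 1: nearby bodies are comparable.* After subtracting a tangent at $x$, we have $0\le g\le t$ on $x+M(x)$. Let $y\in x+\frac12M(x)$ and $v\in\frac12M(x)$. The second difference at $y$ in direction $v$ is at most $2t$, so by convexity it is at most $t$ in direction $v/2$. Hence $M(y)\supseteq\frac14M(x)$.

If $y\in x+\frac18M(x)$, this gives $x\in y+\frac12M(y)$, and we may exchange the two points. Thus

$$y\in x+\tfrac18M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subseteq M(y)\subseteq4M(x).\tag{2}$$

*Step 2: a small body has many approximate subgradients.* Define

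$$\partial_tg(y)=\{p:\ g(z)\ge g(y)+\langle p,z-y\rangle-t\ \text{ for all }z\}.$$

Take a subgradient $p_0$ at $y$. Put $G(v)=g(y+v)-g(y)-\langle p_0,v\rangle\ge|v|^2$ and $K=\{G\le t\}$, and let $K^\circ$ be the polar body.

For $q\in tK^\circ$ we have $\langle q,v\rangle\le\max\{t,G(v)\}$, because $tv/G(v)\in K$ whenever $v\notin K$. So $p_0+tK^\circ\subseteq\partial_tg(y)$. Also $K\cap(-K)\subseteq2M(y)$, and taking polars gives $\frac12M(y)^\circ\subseteq K^\circ-K^\circ$.

The Rogers–Shephard inequality gives $\operatorname{vol}(K^\circ-K^\circ)\le4^d\operatorname{vol}K^\circ$. John's theorem gives $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\ge c$ for symmetric convex bodies $M$. Therefore

$$\operatorname{vol}\partial_tg(y)\ge c\,t^d/\operatorname{vol}M(y).\tag{3}$$

*Step 3: the total volume of approximate subgradients is small.* Let $y\in U^+$ and $p\in\partial_tg(y)$. Then $z=y+p$ lies in a ball of constant radius, since $f$ is Lipschitz. Let $y_z$ minimize $g(\cdot)+\frac12|\cdot-z|^2$, so that $z-y_z$ is a subgradient at $y_z$. Adding

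$$g(y_z)\ge g(y)+\langle z-y,\,y_z-y\rangle-t\qquad\text{and}\qquad g(y)\ge g(y_z)+\langle z-y_z,\,y-y_z\rangle$$

yields $|y-y_z|^2\le t$. The map $(y,p)\mapsto(y,y+p)$ preserves volume, so

$$\int_{U^+}\operatorname{vol}\partial_tg(y)\,dy\le C\,t^{d/2}.\tag{4}$$

*Step 4: packing and covering.* Let $\theta=1/(100d)$, and take points $x_i\in U$ for which the sets $x_i+\theta M(x_i)$ are disjoint. By (2) and (3), each of these sets contributes at least $c\,t^d$ to (4). So there are at most $Ct^{-d/2}$ points, and we may take a maximal family.

For any $x\in U$, the set $x+\theta M(x)$ meets some $x_i+\theta M(x_i)$. Applying (2) twice gives $M(x)\subseteq16M(x_i)$, and hence $x\in x_i+17\theta M(x_i)$.

By John's theorem there are centered parallelepipeds $P_i$ with $P_i\subseteq M(x_i)\subseteq dP_i$. Set $Y_i=x_i+\frac12P_i$. The smaller sets $x_i+0.17P_i$ already cover $U$, and $Y_i^+\subseteq[-\frac54,\frac54]^d$. Pairing opposite vertices gives $J_{Y_i}f\le J_{Y_i}g\le t/2$. A small perturbation therefore gives a rational pattern with $Y^+\subseteq U'$ and $J_Yf\le\lambda/8$ for every cell.

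*Step 5: finitely many patterns suffice.* The normalized functions are uniformly bounded and uniformly Lipschitz on $U'$. They therefore contain a finite $\lambda/16$-net for the uniform norm on $U'$. List one pattern for each member of the net. Every normalized function then has a listed pattern with all gaps at most $\lambda/4$. ∎

From now on fix a rational $\lambda\in(0,1/2]$ with $C_d\lambda^{-d/2}\le\lambda^{-d/2-\alpha}$. Its list of patterns has constant size and is built into the algorithm. A pattern is applied to a cell by composing its maps with that cell's map.

### A.3 The Averaging Procedure

Put $\Delta_j=2\lambda^j$, and let $D$ be the largest $j$ with $\Delta_j\ge16\xi$. For a sufficiently large constant $C$, set

$$\eta'=\frac{\eta}{4(D+1)},\qquad k_j=\Big\lceil\frac{C\Lambda\Delta_j^2}{\eta'^2}\Big\rceil,\qquad K=\lceil C\xi/\eta\rceil.$$

A node $Z$ at depth $j$ holds an affine function $\ell_Z$ and nonnegative weights $w_Z$ on at most $k_j$ indices. These represent

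$$F_Z=\ell_Z+\sum_iw_Z(i)\hat f_i.$$

**Root.** Take $\ell_{Z_0}=0$, and let $w_{Z_0}$ be the empirical distribution of $k_0$ samples from $p$.

**Children.** At a node $Z$ of depth $j<D$, apply every listed pattern to $Z$ and choose one that minimizes $\max_YJ_YF_Z$. Its cells are the children of $Z$. For each child $Y$, compute

$$\sigma_Y(i)=J_Y\hat f_i+3\xi,\qquad\Sigma_Y=\sum_iw_Z(i)\sigma_Y(i).$$

Draw $k_{j+1}$ independent indices with probabilities $w_Z(i)\sigma_Y(i)/\Sigma_Y$. Starting from $w_Y=0$, each draw of $i$ adds $\Sigma_Y/(k_{j+1}\sigma_Y(i))$ to $w_Y(i)$. Then choose $\ell_Y$ so that $L_YF_Y=L_YF_Z$.

**Leaves.** At depth $D$, store $a_Z=L_ZF_Z$ and the values of $F_Z$ on the grid $\phi(K^{-1}\mathbb Z^d\cap U)$.

**Queries.** Given $x\in Z_0$, repeatedly move to the first child that contains $x$. At the leaf $Z$, let $x'$ be the nearest grid point in the coordinates of $Z$, and return

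$$\hat F(x)=F_Z(x')+a_Z(x)-a_Z(x').$$

*Proof of Theorem 1.* Let $E$ be the union of the grids $\phi(K^{-1}\mathbb Z^d\cap U^+)$ over all cells obtainable from $Z_0$ by at most $D$ applications of listed patterns. This set is not random, it contains every point at which the construction evaluates a function, and $\log|E|=O(\log(1/\eta))$.

Write $\bar F=\sum_ip_i\hat f_i$. We show that, with probability at least $1-\delta$, every node $Z$ at every depth $j$ satisfies

1. $J_ZF\le\Delta_j$;
2. $|F_Z-\bar F|\le(j+1)\eta'$ on $E\cap Z^+$;
3. $\|w_Z\|_1\le1+j\eta'/\xi$, which is at most $2$.

At the root, properties 1 and 3 are immediate. Property 2 follows from Hoeffding's inequality and a union bound over $E$.

Suppose the properties hold at a node $Z$ of depth $j<D$. Then $|F_Z-F|\le2\xi$ on $E\cap Z^+$, so $|J_YF_Z-J_YF|\le4\xi$ for every candidate cell $Y$. By Lemma 2, every chosen child satisfies

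$$J_YF_Z\le\tfrac12\Delta_{j+1}+4\xi,\qquad J_YF\le\tfrac12\Delta_{j+1}+8\xi\le\Delta_{j+1}.$$

This is property 1. Since $J_Y$ is linear and vanishes on affine functions,

$$\Sigma_Y=J_YF_Z+3\xi\|w_Z\|_1\le\tfrac12\Delta_{j+1}+10\xi\le2\Delta_{j+1}.$$

The choice of $\ell_Y$ gives

$$F_Y-F_Z=\sum_i\big(w_Y(i)-w_Z(i)\big)\big(\hat f_i-L_Y\hat f_i\big).$$

Condition on all earlier draws. At each point of $Y^+$, the right side is the deviation from its mean of an average of $k_{j+1}$ independent variables. By Lemma 1(b), these variables are bounded in absolute value by $\kappa\Sigma_Y$. The quantity $\xi(\|w_Y\|_1-\|w_Z\|_1)$ is a deviation of the same kind, with bound $\Sigma_Y$, because $\sigma_Y(i)\ge\xi$.

By Hoeffding's inequality, each deviation exceeds $\eta'$ in absolute value with probability at most $2\exp(-C\Lambda/(8\kappa^2))$. Both $|E|$ and the number of nodes are polynomial in $1/\eta$. A union bound proves properties 2 and 3 when $C$ is large.

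*Accuracy.* At a leaf, $J_ZF\le\Delta_D<16\xi/\lambda$. On $Z^+$ we therefore have

$$|F-a_Z|\le|F-L_ZF|+|L_Z(F-F_Z)|\le\kappa\Delta_D+2(1+4d)\xi=O(\xi).$$

The function $F-a_Z$ is convex, so it is $O(\xi)$-Lipschitz on $Z$ in the coordinates of $Z$. Hence

$$|\hat F(x)-F(x)|\le|F_Z(x')-F(x')|+O(\xi/K)\le e+\eta/2.$$

*Cost.* There are at most $(2/\Delta_j)^{d/2+\alpha}$ nodes at depth $j$. An internal node uses $O(k_j)$ evaluations and a leaf uses $O(K^dk_D)$. Since $16\xi\le\Delta_j\le2$,

$$(2/\Delta_j)^{d/2+\alpha}k_j=O\big(\Lambda^3\eta^{-2}\Delta_j^{2-d/2-\alpha}\big)=O\big(\Lambda^3(\xi/\eta)^2\xi^{-\nu}\big).$$

Summing over the $O(\Lambda)$ levels and allowing for the factor $K^d$ gives the stated bound. Each draw costs $O(\Lambda)$ by binary search.

Finally, round the weights (before computing $\ell_Y$) and the returned values to $O(\Lambda)$ bits. These errors add along a path without amplification and fit within the remaining $\eta/2$. All other arithmetic is exact with logarithmically many bits, since each cell is obtained from $Z_0$ by at most $D$ fixed rational maps. ∎

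### A.4 Value Iteration and Policy Extraction

*Proof of Theorem 2.* Work in scaled units. Let $V_t,Q_t$ be the exact iterates of value iteration from $V_0=0$. They are convex on $\mathbb R^d$ and bounded by $1$ in absolute value on $X_0$.

Run each call of AVERAGE with fresh randomness and failure probability $\delta/(2nT(4T)^d)$. If a call meets a nonpositive $\sigma_Y(i)$, which can happen only after an earlier failure, stop and return any policy.

Maximizing over actions and multiplying by $\gamma$ do not increase uniform error. By Theorem 1 and induction, with probability at least $1-\delta$ all calls succeed and

$$|\hat Q_t-Q_t|\le(2t-1)\eta\ \text{ on }X_{2t-1},\qquad|\hat V_t-V_t|\le2t\eta\ \text{ on }X_{2t}.$$

These errors are at most $\xi$, as each call requires. The last domain $X_{2T}=[-1,1]^d$ contains all preferences.

Consider a leaf $Z$ of $\hat V_T(s,\cdot)$, with center $c_Z$ and label $a$. We have $J_ZV_T(s,\cdot)=O(\xi)$ and $Q_T(s,a,c_Z)\ge V_T(s,c_Z)-2\xi$. A tangent $\ell$ of $Q_T(s,a,\cdot)$ at $c_Z$ is also a minorant of $V_T(s,\cdot)$. Lemma 1(a) gives, for all $x\in Z$,

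$$V_T(s,x)-Q_T(s,a,x)\le V_T(s,x)-\ell(x)=O(\xi).$$

The iterates $V_T,Q_T$ are within $\gamma^T\le\xi$ of the optimal values. So every action of $\pi_{\boldsymbol\omega}$ is $O(\xi)$-optimal, and the policy loses $O(H\xi)$ from any state. In the original units the loss is $O(H^2\xi)$, which is at most $\varepsilon$ for small $c$.

There are $T$ iterations, with at most $(4T)^d$ tiles in each step. An evaluation costs $\tilde O(1)$ in step 1 and $\tilde O(|\mathcal A(s)|)$ in step 2. The total time is

$$\tilde O\big(n\cdot T\cdot T^d\cdot T^{d+2}\,\xi^{-\nu}\big)=\tilde O\big(nH^{2d+3+2\nu}\varepsilon^{-\nu}\big).$$

Since $2\nu\le d+3$, the power of $H$ is at most $3m+3$. A decision locates a tile by rounding and descends one tree. ∎

## B Proofs of the Lower Bounds

The notation of this section is independent of Section A.

### B.1 Reading the Digits of a Preference

Fix integers $k\ge1$ and $B\ge2$, and put $b=4B$. Let $x=(x_{ij})$ be a string of $dk$ digits in $\{0,\dots,B-1\}$, indexed by $1\le i\le d$ and $0\le j<k$. For numbers $u_{i0}\in[0,\frac14]$, define

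$$u_{ij}=u_{i0}+\sum_{l<j}x_{il}b^l\qquad(0\le j\le k).$$

By induction, $0\le u_{ij}\le b^j/4$. We say that $\boldsymbol\omega$ *encodes* $x$ if $\omega_i=u_{ik}/(db^k)$ for all $i\le d$ and some choice of the $u_{i0}$.

In the coordinates $\omega_1,\dots,\omega_d$, the preferences encoding $x$ form a box of side $1/(4db^k)$, and different strings have disjoint boxes. In our reductions the preference grid has spacing $O(B^{-2k})$. So for fixed $d,k$ and large $B$, a uniform preference lies in each box with probability at least $c_0B^{-dk}$, for a constant $c_0>0$.

A *program* of width $W$ and length $L$ has a memory $\sigma\in\{1,\dots,W\}$, initially $1$. It reads $L$ digits in a prescribed order, with repetitions allowed, and updates $\sigma$ by a table after each one. The final memory determines an output $\Pi(x)\in\{0,1\}$.

**Lemma 3.** *Fix $d,k,L$ and a rational $\gamma\in(0,1)$. For each $B$ and each reading order there are a number $\mu=\Theta(B^{-2k})$ and a function $h$ with the following property. Every width-$W$ program $\Pi$ with that order can be converted, in $O(WB^2)$ operations, into a deterministic MOMDP with $O(WB^2)$ pairs such that*

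$$V^*(s_0,\boldsymbol\omega)=h(\boldsymbol\omega)+\mu\,\Pi(x)\qquad\text{whenever }\boldsymbol\omega\text{ encodes }x.$$

*Proof.* We remove the reads one digit position at a time, starting with the least significant. Add an integer register $R$, initially $0$. A *level-$j$ routine* is a list of at most $5^j(L+1)$ instructions of three kinds:

- $\mathrm{Read}(i,l)$, with $l\ge j$, updates $\sigma$ using $x_{il}$ and pays nothing.
- $\mathrm{Pay}(i,c)$ pays $cRu_{ij}$.
- $\mathrm{Move}$ offers between $1$ and $B$ choices. Each may update $\sigma$ and change $R$ by less than $B$. Its effect and payment depend only on $\sigma$, $R$ and the choice.

The *value* of a routine is its largest total payment.

Put $\bar L=5^k(L+1)$ and $\bar R=\bar LB$. Every run at every level has $|R|\le\bar R$. A level-$j$ routine has *scale* $\Phi$ if every Pay has $|c|\bar Rb^j\le\Phi$, and every Move pays at most $\Phi$ in absolute value when $|R|\le\bar R$. Each instruction then pays at most $\Phi$ in absolute value.

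The program $\Pi$, followed by one Move that pays its output, is a level-$0$ routine of scale $1$ and value $\Pi(x)$.

*From level $j$ to level $j+1$.* Let the routine have scale $\Phi$, and put $K=4(2\bar L+1)\Phi$. Replace each $\mathrm{Pay}(i,c)$ and each $\mathrm{Read}(i,j)$ by the following block, taking $c=0$ for a Read. The Pay instructions in the block refer to $u_{i,j+1}$.

1. $\mathrm{Pay}(i,\ c-Kb^{-j})$.
2. Choose a digit $y$, receive $-cRyb^j-Ky^2/2$, and then add $y$ to $R$. If the block replaces a Read, update $\sigma$ as though the digit read were $y$.
3. $\mathrm{Pay}(i,\ 2Kb^{-j})$.
4. Choose a digit $y'$, receive $-Ky'^2/2$, and subtract $y'$ from $R$.
5. $\mathrm{Pay}(i,\ -Kb^{-j})$.

Let $z=u_{i,j+1}/b^j\in[x_{ij},x_{ij}+\frac14]$, and let $R$ be the register on entry. The block pays in total

$$cRb^j(z-y)+K\Big(z^2-\tfrac12(y-z)^2-\tfrac12(y'-z)^2\Big).\tag{5}$$

Call its execution *honest* if $y=y'=x_{ij}$. An honest block restores $R$ and updates $\sigma$ correctly. It pays the original amount $cRu_{ij}$ plus

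$$h_i=K\big(z^2-(x_{ij}-z)^2\big),$$

which depends only on $\boldsymbol\omega$.

In general, write $y=x_{ij}+e$ and $y'=x_{ij}+e'$. Since $e$ is an integer, $(y-z)^2-(x_{ij}-z)^2\ge|e|/2$, and likewise for $e'$. Thus (5) is at most

$$h_i+\Phi(1+|e|)-\tfrac K4(|e|+|e'|)\ \le\ h_i+\Phi-2\bar L\Phi\,(|e|+|e'|).$$

Subtract the sum of the terms $h_i$ over all blocks from the payment of every run. A run with a dishonest block then earns at most $\bar L\Phi-2\bar L\Phi=-\bar L\Phi$. The fully honest runs correspond exactly to the runs of the old routine, and each earns at least $-\bar L\Phi$. So the new value equals the old value plus a function that depends on $\boldsymbol\omega$ and the reading order, but not on the tables of $\Pi$.

The new Pay coefficients $c'$ satisfy $|c'|\bar Rb^{j+1}\le b\Phi+2K\bar Rb$. The new Moves pay at most $B\Phi+KB^2$ in absolute value. Hence the new routine has scale $CB^2\Phi$, for an integer $C$ depending only on $\bar L$.

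*The MOMDP.* At level $k$ no Read remains, and the scale is $\Phi_k=(CB^2)^k$. Since $u_{ik}=db^k\omega_i$ and $\sum_i\omega_i=1$, every payment has the form $\boldsymbol\omega^\top\boldsymbol v$ with $\|\boldsymbol v\|_\infty\le d\Phi_k$.

Take as states the triples $(t,\sigma,R)$ with $|R|\le tB$, where $t$ counts the instructions already executed. The actions are the available choices, and the last instruction leads to an absorbing state with zero reward. Give an action at step $t$ the reward

$$\tfrac12\boldsymbol 1+\frac{\gamma^{\bar L-t}}{2d\Phi_k}\,\boldsymbol v\ \in[0,1]^m.$$

The discounted utility of a run is a constant plus $\mu=\gamma^{\bar L}/(2d\Phi_k)$ times its total payment. There are $O(WB)$ states, each with at most $B$ actions. ∎

We apply the lemma to programs of one kind. Consider a product, over a field $\mathbb F_p$, of factors that each depend on at most $w$ digits. Assign each factor to a $w$-tuple of positions containing its digits. For each tuple in turn, read and remember its digits, multiply an accumulator by the assigned factors, and forget the digits. This computes the product with width $pB^w$ and length $w(dk)^w$. The reading order does not depend on the factors.

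### B.2 Deterministic Domains

Both reductions use the same accounting. Suppose a fast agent exists, and put $\tau=\beta d/2$, so that $\varepsilon^{-d/2}=n^\tau$. We may assume $\alpha\le\min\{1,\tau\}$. Given a $w$-CNF $\varphi$ on $v$ variables, put

$$N=2^{v/(1+\tau)}.$$

Write $X\lesssim Y$ if $X\le2^{\zeta v}Y$ for large $v$, where, for each $w$, the constants of the reduction can be chosen to make $\zeta$ arbitrarily small.

Each reduction trains the agent $\lesssim1$ times on instances with $n\lesssim N$. It requests $\lesssim N^\tau$ decisions and does $\lesssim N+N^\tau$ other work. Changes to the agent's memory are undone after each episode, at a constant-factor cost. The total time is therefore

$$\lesssim N^{1+\tau-\alpha}=2^{(1-\alpha/(1+\tau))v}.$$

The saving in the exponent does not depend on $w$, which contradicts SETH.

*Proof of Theorem 3.* Take a large constant $k$. Put $\ell=\lceil v\tau/((1+\tau)dk)\rceil$ and $B=2^\ell$. Regard the first $dk\ell$ variables as a string $x$ of $dk$ digits, and call the remaining variables $y$. There are $B^{dk}=O(N^\tau)$ strings $x$ and at most $N$ assignments $y$.

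The start state has one action of zero reward for each $y$. That action enters the MOMDP of Lemma 3 for the program $x\mapsto\varphi(x,y)$, which is a product of clauses over $\mathbb F_2$. All these MOMDPs share the same $h$ and $\mu$. So when $\boldsymbol\omega$ encodes $x$,

$$Q^*(s_0,y,\boldsymbol\omega)=\gamma h(\boldsymbol\omega)+\gamma\mu\,\varphi(x,y).$$

The instance has $O(NB^{w+2})$ pairs, and $B^{w+2}=2^{O(wv/k)}\lesssim1$. Also $1/\mu=O(B^{2k})=O(N^\beta)$. After adding unreachable states, we may therefore assume that $n\lesssim N$ and $\varepsilon=n^{-\beta}\le\gamma\mu/3$.

Train the agent. For every $x$, give it a preference encoding $x$, obtain its first action $y$, and test whether $\varphi(x,y)=1$. If $\varphi$ is unsatisfiable, every test fails. If some $x$ extends to a satisfying assignment, a nonsatisfying answer for that $x$ loses at least $\gamma\mu$. Such an answer has probability at most $1/3$. This decides satisfiability within the budget above. ∎

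### B.3 Random Preferences

We use two known results.

- *Isolation* [24]. Randomized SETH implies the same statement for formulas promised to have at most one satisfying assignment.
- *Sparsification* [22, 23]. For every $w$ and $\zeta>0$ there is a $\Delta$ such that every $w$-CNF can be written, in time $2^{\zeta v}\operatorname{poly}(v)$, as a disjunction of at most $2^{\zeta v}$ $w$-CNFs on the same variables, in each of which every variable occurs in at most $\Delta$ clauses.

We also use the standard decoder for product codes.

**Lemma 4.** *Fix a prime $p$ and $D<p/4$. Let $P:\mathbb F_p^a\to\mathbb F_p$ have degree at most $D$ in each variable. The table of $P$ can be recovered in time $O(ap^a)$ from any table with fewer than $(p/4)^a$ wrong entries.*

*Proof.* For each axis in turn, replace the table on every line parallel to that axis by a nearest polynomial of degree at most $D$. Distinct such polynomials differ at more than $3p/4$ points, so a line with fewer than $p/4$ errors is corrected. This proves the case $a=1$.

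For $a>1$, fewer than $p/4$ of the slices perpendicular to the last axis contain at least $(p/4)^{a-1}$ errors. By induction, the first $a-1$ passes correct all other slices. The last pass then corrects every line. ∎

*Proof of Theorem 4.* By isolation and sparsification, we may assume that $\varphi$ has at most one satisfying assignment and that each variable occurs in at most $\Delta$ clauses. The test below succeeds with probability at least $2/3$. Repeating it $O(v)$ times on each sparsified formula, with a majority vote, costs a factor $\lesssim1$.

*The polynomial.* Choose large constants $\ell$ and $k$. Group the variables into symbols of $\ell$ bits, with values in $G=\{0,\dots,2^\ell-1\}$. Put $D=\ell\Delta2^\ell$, choose a prime $p$ with $4D<p\le8D$, and regard $G$ as a subset of $\mathbb F_p$.

Split the symbols into $x\in G^a$ and $y\in G^q$, where $dk$ divides $a$ and

$$a\ell=\frac{v\tau}{1+\tau}+O(1),\qquad q\ell=\frac v{1+\tau}+O(1).$$

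This may require $O(1)$ extra variables, which we force to zero by unit clauses. Since $p\le8\ell\Delta2^\ell$ and $\ell$ is chosen after $\Delta$, we have $p^a\lesssim N^\tau$ and $p^q\lesssim N$.

Each clause depends on at most $w$ symbols. Interpolate its indicator by a polynomial of degree less than $2^\ell$ in each of them. The product $\tilde\varphi(x,y)$ of these polynomials has degree at most $D$ in each variable. So does

$$P(x)=\sum_{y\in G^q}\tilde\varphi(x,y),\qquad x\in\mathbb F_p^a.$$

Because there is at most one solution, $\varphi$ is satisfiable exactly when $P$ is nonzero somewhere on $G^a$.

*The MOMDP.* Identify $\mathbb F_p^a$ with the strings of $dk$ digits in base $B=p^{a/(dk)}$, by packing $a/(dk)$ symbols into each digit. An episode has three stages, and the first two have zero reward.

1. At $s_0$, the agent chooses a *claim* $c\in\mathbb F_p$.
2. In a state $(z_1,\dots,z_t;c)$ with $0\le t<q$, it chooses a univariate polynomial $g$ of degree at most $D$ with $\sum_{z\in G}g(z)=c$. Such a polynomial exists because $|G|\ne0$ in $\mathbb F_p$. The environment draws $z_{t+1}$ uniformly from $\mathbb F_p$ and moves to $(z_1,\dots,z_{t+1};g(z_{t+1}))$.
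3. The state $(z_1,\dots,z_q;c)$ is the start of the MOMDP of Lemma 3 for the program that tests whether $\tilde\varphi(x,z_1,\dots,z_q)=c$.

As $p$ and $D$ are constants, there are $O(p^qB^{w+2})\lesssim N$ pairs. Each has at most $p$ successors.

*The cost of a false claim.* Suppose $\boldsymbol\omega$ encodes $x$. Call the claim in state $(z_1,\dots,z_t;c)$ *true* if

$$c=\sum_{y\in G^{q-t}}\tilde\varphi(x,z_1,\dots,z_t,y).$$

An agent that begins with $c=P(x)$ keeps its claim true by always choosing

$$g^*(z)=\sum_{y\in G^{q-t-1}}\tilde\varphi(x,z_1,\dots,z_t,z,y).$$

Hence $V^*(s_0,\boldsymbol\omega)=\gamma^{q+1}(h(\boldsymbol\omega)+\mu)$.

If the current claim is false, every available $g$ differs from $g^*$ and agrees with it at no more than $D$ points. The next claim is then false with probability at least $3/4$. Whatever the agent does later, a first action other than $P(x)$ therefore loses at least

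$$\Gamma=\gamma^{q+1}(3/4)^q\mu.$$

*Decoding.* Add unreachable states until

$$\varepsilon=n^{-\beta}\le c_0\Gamma4^{-a}/3,$$

with $c_0$ as in Section B.1. The reciprocal of the right side is

$$O\big(4^a(4/(3\gamma))^q\,p^{2a/d}\big)\lesssim N^{2\tau/d}=N^\beta,$$

because $a+q=O(v/\ell)$. So we still have $n\lesssim N$.

Train the agent. For each $x\in\mathbb F_p^a$, draw a uniform preference from the box encoding $x$ and record the agent's first action. Losses are nonnegative everywhere, and each box has probability at least $c_0p^{-a}$. The bound on average error gives

$$\varepsilon\ \ge\ c_0\,p^{-a}\,\Gamma\cdot\mathbb E[\text{number of entries different from }P].$$

The expected number of wrong entries is thus at most $(p/4)^a/3$. By Markov's inequality and Lemma 4, we recover $P$ with probability at least $2/3$. Inspecting it on $G^a$ decides $\varphi$. We requested $p^a\lesssim N^\tau$ decisions, so the accounting of Section B.2 applies. ∎

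### B.4 The Optimal Exponent

*Proof of Corollary 5.* Apply Theorem 2 with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(2H)$. The resulting agent has worst-case error, and hence average error, at most $\varepsilon$. Letting $\alpha$ tend to $0$ gives the upper bound on the infimum.

Under SETH, Theorem 4 excludes every $c<(m-1)/2$ for average error, and therefore also for worst-case error.

It remains to exclude $c<2$ unconditionally. Mannor and Tsitsiklis [25] prove that, for a sufficiently small constant $\delta_0$ and all sufficiently small $\varepsilon'$, finding an $\varepsilon'$-optimal arm among $K\ge2$ Bernoulli arms with probability $1-\delta_0$ requires $\Omega(K/\varepsilon'^2)$ expected samples on some instance.

Give $s_0$ one action of zero reward for each of $K=n-2$ arms. With the arm's success probability, the action leads to an absorbing state with reward $\boldsymbol1$. Otherwise it leads to an absorbing state with reward $\boldsymbol0$. Values do not depend on $\boldsymbol\omega$.

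By Markov's inequality, an agent with average error at most $\varepsilon$ selects an $\varepsilon/(\gamma H\delta_0)$-optimal arm with probability at least $1-\delta_0$. Hence $T_{\rm learn}+T_{\rm act}=\Omega(n/\varepsilon^2)$. Since $T_{\rm act}=o(n)$, we conclude that $T_{\rm learn}=\Omega(n/\varepsilon^2)$. ∎
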